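# The Optimal Mean Time to Data Loss of Distributed Storage Systems with Rate-Limited Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard Markov models with rare failures, opportunistic repair raises the mean time to data loss (MTTDL) of an $(n,k)$ storage system by a factor of $(n-k)!$. We ask how large the MTTDL can be made by any code and any repair protocol. We answer this question for a full mesh of equal, fixed-rate links, with independent Poisson failures, immediate replacement, and no limit on sub-packetization or alphabet size. The optimal MTTDL is the expectation of an explicit function of the failure times, which we evaluate in two regimes. For rare failures we find the exact leading constant and show that, at minimum storage, it is attained with exact repair of a Reed–Solomon code. For a $(14,10)$ system it is 4056 times the constant of the Markov model of parallel opportunistic repair. For large networks we find the threshold code rate below which the MTTDL can grow exponentially in $n$, together with the exact exponent.

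## I. Introduction

An erasure-coded storage system loses data when failures arrive faster than the network can repair them. The regenerating codes of Dimakis *et al.* [1] shorten a repair by reducing the amount sent by each helper. Aggarwal, Tian, Vaishampayan and Chen [2] let the number of helpers follow the state of the system, and called this opportunistic repair. For a mesh of rate-limited links with rare failures, they showed that it multiplies the MTTDL by $(n-k)!$ in both the serial and the parallel Markov model.

This compares two particular schemes, and it leaves open how much reliability the same disks and links could deliver. A protocol could keep the data from an interrupted repair, decode from partly rebuilt nodes, or move data between healthy nodes. It need not work in separate repairs at all.

Later work has produced exact-repair codes for several numbers of helpers [3], [4], joint repair of several nodes has been studied in [5], and pipelining a repair through the helpers in [6]. Reliability has been analyzed for given schemes with non-exponential repair times [7], [8], [9] and with lazy repair [10]. In particular, Campello and Vaishampayan [7] express loss probabilities through volumes of polytopes, as we also do. Luby [11] proved a converse for arbitrary repairers by counting the data read from nodes before they fail. His constraint is the total read rate, and his bound is tight for many nodes and small overhead. Elishco and Barg [12] study capacity under Poisson failures, with each repair completed before the next failure. To our knowledge, the optimal MTTDL of a link-limited system has not been determined.

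In this work we determine it for the mesh of [2] with equal link rates. Our starting point is the known optimality of random linear coding on time-expanded networks [13], [14], which Haeupler, Kim and Médard [15] proved for finite buffers. The new part is the solution of the resulting cut problem and its probabilistic analysis. We show that a minimum cut assigns a single time to each node, and that its link cost is proportional to the sum of the pairwise distances between these times.

For rare failures this gives the leading constant of the optimal MTTDL. We also find the constant when only replacement nodes may receive data, serially or in parallel, as in [2]. In the parallel case we allow unequal link rates. At minimum storage, none of these constants is reduced by requiring exact repair. Finally, we find the capacity and the lifetime exponent of a large mesh with equal rates.

Section II gives the model, and Section III the formula for the lifetime. Section IV evaluates the optimal MTTDL, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

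## II. Background and System Model

### A. Reliability with Opportunistic Repair

A file of size $M$ is stored on $n$ nodes of size $\alpha$, where $0<M\le(n-1)\alpha$. Put
$$k=\lceil M/\alpha\rceil,\qquad r=n-k,\qquad \theta=M-(k-1)\alpha .$$
Minimum storage means $M=k\alpha$, so that $\theta=\alpha$. The link from node $i$ to node $j$ has rate $b_{ij}>0$, and the smallest rate is $b_{\min}$. The network is *uniform* if all rates equal $b$. The nodes fail according to independent Poisson processes of rate $\lambda$. For a uniform network define
$$\mu=\frac b\theta,\qquad T_0=\frac{(k-1)!}{n!}\,\frac{\mu^r}{\lambda^{r+1}} .$$

The Markov models of [2] assume minimum storage. With $j$ nodes down, another node fails at rate $(n-j)\lambda$. An opportunistic repair completes at rate $(r+1-j)\mu$ in the serial model and at rate $j(r+1-j)\mu$ in the parallel model. As $\lambda\to0$, the two MTTDLs are asymptotic to $r!\,T_0$ and $(r!)^2T_0$.

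### B. Motivating Example

Let $n=4$, $M=2$ and $\alpha=b=1$. A conventional repair takes time $1$, and an opportunistic repair takes time $1/2$. Pipelining in the manner of [6] takes time close to $1/3$. Each survivor takes charge of a third of the lost share, fetches the matching third from another survivor, and streams the result to the newcomer.

Now let nodes 1, 2 and 3 fail at times $0$, $x_1$ and $x_1+x_2$. Whatever the protocol, everything that remains afterwards is a function of three things:

- what node 1 received during the first gap, of size at most $3x_1$;
- the content of node 4 at time $x_1$, of size $1$;
- what node 3 sent during the second gap, of size at most $3x_2$.

The file is therefore lost if $3x_1+3x_2<1$. The bottleneck is first the set of links into the node that has failed, and then the set of links out of the node that is about to fail. We will see that bounds of this two-sided form are tight.

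### C. Repair Protocols

A failed node is replaced at once by a blank node. A *protocol* chooses an alphabet, a number $N$ of symbols per node, and a slot length $\delta$. The file has $K=\lceil NM/\alpha\rceil$ symbols, and the initial contents are arbitrary functions of it. The protocol also has a *schedule* $A(t)\subseteq[n]$ of receiving nodes, which changes finitely often in bounded time.

Slot $\ell$ is the interval $(\ell\delta,(\ell+1)\delta]$. In each slot, node $i$ may send node $j$ up to $\lfloor Nb_{ij}\delta/\alpha\rfloor$ symbols, computed from its content at the start of the slot. They are delivered if $j\in A(t)$ throughout the slot and neither node fails in it. At the end of the slot, a node that failed in it is blank. Every other node stores $N$ symbols computed from its old content and the delivered messages. Thus anything kept between slots counts toward $\alpha$.

These functions may be nonlinear. They and the schedule may depend on past failures and on shared randomness, both of which the decoder knows. The *lifetime* $T$ is the last slot boundary at which the $n$ contents determine the file, or $0$ if there is none. We write $\mathrm{MTTDL}^*$ for the supremum of $\mathbb E T$ over a class of protocols.

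To describe the repair architectures of [2], fix any constant $W\ge5nM/b_{\min}$. A *busy period* begins with a failure and ends when time $W$ has passed without one. We consider three classes.

- **General:** the schedule is unrestricted.
- **Parallel direct:** only nodes that have failed in the current busy period may receive.
- **Serial direct:** in addition, at most one node receives at a time.

Our results do not depend on the choice of $W$.

## III. Results on the Lifetime of a File

For a uniform network and a given failure history, define
$$\Phi(t)=\min_{\tau\in[0,t]^n}\Big[\alpha\,\#\{i:\text{node } i\text{ does not fail at time }\tau_i\}+b\sum_{i<j}|\tau_i-\tau_j|\Big],\tag{1}$$
and let $T^*=\inf\{t:\Phi(t)<M\}$.

**Theorem 1.** *In a uniform network, every protocol satisfies $T\le T^*$ on every failure history. For general protocols, and for every $\lambda>0$,*
$$\mathrm{MTTDL}^*=\mathbb E\,T^* .$$

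*Proof.* See Appendix A. ∎

In (1), each node is either assigned to one of its own failures or charged its full storage, and the spread of the assigned times is charged at the link rate. The example of Section II-B corresponds to $\tau=(0,\,x_1,\,x_1+x_2,\,x_1)$. Formula (1) plays the role of the cut-set bounds of [1], [2] when failures and repairs overlap arbitrarily.

## IV. Optimal Mean Time to Data Loss

### A. Rare Failures

In this subsection $\lambda\to0$ with all other parameters fixed, and $\sim$ means that the ratio tends to one.

**Theorem 2.** *In a uniform network,*
$$\mathrm{MTTDL}^*\sim T_0\; r!\prod_{j=1}^r c_j ,$$
*where, with $m_j=\min(j,r+1-j)$,*
$$c_j=\begin{cases}r+1-j&\text{for serial direct protocols,}\\ j(r+1-j)&\text{for parallel direct protocols,}\\ m_j(n-m_j)&\text{for general protocols.}\end{cases}$$

*Proof.* See Appendix B. ∎

In the two direct classes, the numbers $c_j\mu$ are exactly the opportunistic repair rates of [2]. The optimum exceeds the Markov value only by the factor $r!$. This factor reflects fixed-rate transfers whose partial progress is kept, and a similar dependence on the repair time distribution is known for particular schemes [9]. Any further gain requires healthy nodes to receive data. The next statement follows directly from Theorem 2.

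**Corollary 1.** *In a uniform network, as $\lambda\to0$, general protocols outperform parallel direct protocols by the factor*
$$\prod_{j=1}^r\frac{n-m_j}{r+1-m_j}.$$
*For fixed $r$ and growing $n$, the optimal coefficient of $\mu^r/\lambda^{r+1}$ has order $n^{-r-1}$ in the direct classes. In the general class it is asymptotic to $r!\,\lfloor r/2\rfloor!\,\lceil r/2\rceil!/n$.*

For unequal link rates, [2] compares repair times but does not compute the exact MTTDL. In the parallel direct class the optimum has a closed form.

**Theorem 3.** *For arbitrary positive link rates and parallel direct protocols,*
$$\frac1{\mathrm{MTTDL}^*}\sim\frac{\lambda^{r+1}\theta^r}{r!}\sum_{(f_0,\dots,f_r)}\ \prod_{j=1}^r\Big(\sum_{0\le l<j\le i\le r}b_{f_if_l}\Big)^{-1},$$
*where the outer sum is over sequences of distinct nodes.*

*Proof.* See Appendix B. ∎

The protocols used so far perform functional repair. At minimum storage, exact repair gives the same constants.

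**Theorem 4.** *Let $M=k\alpha$. Theorems 2 and 3 remain true under the following additional requirements. The initial contents are $N$ codewords of an $(n,k)$ Reed–Solomon code. The links are idle outside busy periods. The file also counts as lost if a busy period ends with some node not holding its initial content.*

*Proof.* See Appendix C. ∎

In the direct classes, this protocol never alters a node that has not failed. In the general class it alters such nodes temporarily.

### B. Large Networks

Now fix $\rho>0$ and $0<R<1$, and let $n\to\infty$ with
$$b=\rho\lambda\alpha/n,\qquad M=Rn\alpha .$$
Here $R$ is the code rate, and a node can download about $\rho$ times its own size during its mean life. For $0\le p<z\le1$ and $s\ge0$ define
$$\varphi_p(z)=\frac{(z-p)(2+p-z)}{4z},\qquad \Lambda_p(s)=\int_p^1\ln\big(1+s\rho\,\varphi_p(z)\big)\,dz,$$
$$G(p)=\int_p^1\varphi_p(z)\,dz=\frac38(1-p^2)+\frac{p(2+p)}4\ln p ,$$
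with $G(0)=3/8$ and $G(1)=0$.

**Theorem 5.** *For general protocols in a uniform network with this scaling,*
$$\lim_{n\to\infty}\frac1n\ln(\lambda\,\mathrm{MTTDL}^*)=E(R,\rho):=\min_{0\le p\le R}\ \sup_{s\ge0}\big[\Lambda_p(s)-s(R-p)\big].$$
*The exponent is positive if and only if*
$$R<C(\rho):=\min_{0\le p\le1}\big[p+\rho\,G(p)\big].$$
*If $R>C(\rho)$, then $\lambda\,\mathrm{MTTDL}^*$ stays bounded as $n\to\infty$.*

*Proof.* See Appendix D. ∎

As $\rho\to0$, the capacity $C(\rho)$ is asymptotic to $3\rho/8$. Since $G''\ge1/2$ and $G(1-\epsilon)=\epsilon^2/4+O(\epsilon^4)$, it equals $1-1/\rho+O(\rho^{-3})$ as $\rho\to\infty$.

## V. Network Examples

### A. Short Codes

The table gives the limit of $\mathrm{MTTDL}/T_0$ as $\lambda\to0$, for uniform networks at minimum storage.

| $(n,k)$ | Serial model [2] | Parallel model [2] | Optimal serial direct | Optimal parallel direct | Optimal general |
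|---|---|---|---|---|---|
| $(4,2)$ | 2 | 4 | 4 | 8 | 18 |
| $(9,6)$ | 6 | 36 | 36 | 216 | 5,376 |
| $(14,10)$ | 24 | 576 | 576 | 13,824 | 2,336,256 |

For $(14,10)$, the general optimum is $4056=24\times169$ times the value in the parallel model. The factor 169 is that of Corollary 1.

As an example with unequal rates, place a minimum-storage $(4,2)$ system in two data centers with two nodes each. Let the rate be $B$ within a center and $b$ between centers. The sum in Theorem 3 equals $8/(b(B+b))+8/(B+b)^2$, so the best parallel direct protocols have
$$\mathrm{MTTDL}^*\sim\frac{b(B+b)^2}{4(B+2b)\alpha^2\lambda^3}.$$

### B. Long Codes

The mean absorption time of the parallel opportunistic chain of Section II-A is
$$\sum_{0\le i\le j\le r}\frac1{(n-i)\lambda}\prod_{l=i+1}^j\frac{l(r+1-l)\mu}{(n-l)\lambda}.$$
Let $k/n\to R$ and $\mu=\rho\lambda/n$. The factor with $l=un$ then tends, uniformly in $u$, to $\rho u(1-R-u)/(1-u)$. The sum grows exponentially if and only if this function exceeds one somewhere, that is, if and only if $\rho>1$ and $R<(1-\rho^{-1/2})^2$.

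| $\rho$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Threshold rate of the opportunistic chain | 0 | 0.086 | 0.250 | 0.468 | 0.810 |
| Capacity $C(\rho)$ | 0.347 | 0.563 | 0.757 | 0.900 | 0.990 |

For large $\rho$, the chain needs an overhead $1-R$ of about $2/\sqrt\rho$, while the optimum is about $1/\rho$. An overhead inversely proportional to the repair rate also appears in Luby's read-rate model [10], [11]. Theorem 5 gives the whole curve under link constraints.

## VI. Conclusions

We determined the optimal MTTDL of a uniform mesh over all codes and repair protocols, and evaluated it for rare failures and for large networks. When failures are rare and only replacement nodes receive data, the opportunistic repair rates of [2] govern the optimum. Traffic between healthy nodes gives a further gain, which we computed exactly.

Our achievability proofs let the sub-packetization and the field size grow, and we have not determined how large they must be. We also have no closed form for general or serial protocols with unequal link rates, or for bandwidth budgets shared among several links.

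## Appendix A: Proof of Theorem 1

We first allow arbitrary link rates. Fix a failure history and a schedule. A *cut* up to time $t$ is a sequence of sets $\emptyset=U_0,U_1,\dots,U_L=[n]$ in which each step is the entry or exit of one node. The steps occur at nondecreasing times in $[0,t]$. Let $U(y)$ be the set after all steps at times at most $y$. An entry is *free* if the node fails at that instant, and *paid* otherwise. The cost of the cut is
$$\alpha\,\#\{\text{paid entries}\}+\int_0^t\ \sum_{i\notin U(y),\ j\in U(y)\cap A(y)}b_{ij}\,dy .\tag{2}$$
Let $\Gamma(t)$ be the infimum of the cost over cuts with at most $k-1$ paid entries, or $\infty$ if there are none.

The next lemma is a continuous-time form of the result of [15]. We prove it in order to account for erasures and for the limit $\delta\to0$.

**Lemma 1.** *(a) If $\Gamma(t)<M$, then $T\le t$.*

*(b) For every schedule determined by the past failures, there is a sequence of protocols with that schedule such that*
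$$\liminf\mathbb E T\ge\int_0^\infty\Pr(\Gamma(t)>M)\,dt .$$

*Proof.* (a) Fix the shared randomness and a cut of cost less than $M$. For $\sigma\in(0,1)$, put $V_\ell=U((\ell+\sigma)\delta)$ and $V_{-1}=\emptyset$. For each $\ell$, reveal

- the content, at the start of slot $\ell$, of each node of $V_\ell\setminus V_{\ell-1}$ that made a paid entry between the two sampling times;
- all messages delivered in slot $\ell$ from outside $V_\ell$ into $V_\ell$.

Averaged over $\sigma$, the number of revealed symbols is at most $N/\alpha$ times the cost. For some $\sigma$ it is therefore less than $K$.

We show by induction that these symbols determine the contents of $V_\ell$ at the end of slot $\ell$. A node that fails in slot $\ell$ delivers nothing and ends blank. For any other node of $V_\ell$, the content at the start of the slot is known, because the node belongs to $V_{\ell-1}$, or was revealed, or failed in slot $\ell-1$. Hence the messages within $V_\ell$ can be computed. All other messages into $V_\ell$ were revealed, which completes the induction.

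Let slot $m$ contain $t$. A node outside $V_m$ either fails in slot $m$ or is revealed at the start of slot $m+1$. Thus fewer than $K$ symbols determine all contents at time $(m+1)\delta$, and $T\le m\delta\le t$.

(b) Work over $\mathbb F_q$. Let every initial symbol, message symbol and updated symbol be an independent, uniformly random linear combination of the symbols available for computing it. Take a sequence of parameters with $\delta\to0$, $N\delta\to\infty$ and $q\delta/N\to\infty$.

Fix $t$ and a history with $\Gamma(t)>M$, and put $J=\lfloor t/\delta\rfloor$. The information flow graph has an edge $x^{i,\ell}_{in}\to x^{i,\ell}_{out}$ of capacity $N$ for each node $i$ and each $0\le\ell\le J$. Edges of infinite capacity lead from the source to each $x^{i,0}_{in}$, and from each $x^{i,J}_{out}$ to the sink. There is an infinite edge $x^{i,\ell}_{out}\to x^{i,\ell+1}_{in}$ unless $i$ fails in slot $\ell$. Each delivered message gives an edge $x^{i,\ell}_{out}\to x^{j,\ell+1}_{in}$ whose capacity is its length.

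Consider a graph cut of finite capacity. Let $X_\ell$ and $Y_\ell$ be the sets of nodes whose in-vertex and out-vertex, respectively, lie on the sink side at level $\ell$. Then $X_0=\emptyset$, $Y_J=[n]$, and every node of $X_{\ell+1}\setminus Y_\ell$ fails in slot $\ell$. Put $P=\sum_\ell|Y_\ell\setminus X_\ell|$. If $P\ge k$, the capacity is at least $kN\ge K$.

If $P<k$, pass from $X_\ell$ to $Y_\ell$ at time $\ell\delta$, and from $Y_\ell$ to $X_{\ell+1}$ during slot $\ell$, making the latter entries at failure instants. This is a cut with at most $P$ paid entries. If there are $F$ failures up to time $t$, it has at most $k+F$ entries, and hence at most $k+F$ exits.

Call slot $\ell$ regular if it contains no failure, the schedule is constant on it, and $Y_\ell=X_{\ell+1}$. The number of irregular slots is bounded independently of $\delta$ and of the graph cut. In a regular slot, the message edges crossing the graph cut are exactly the links charged in (2). Therefore
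$$\frac\alpha N\cdot\text{capacity}\ \ge\ \Gamma(t)-O(\delta)-O\big(1/(N\delta)\big),$$
where the last term accounts for rounding the message lengths. Far enough along the sequence, every graph cut thus has capacity at least $K$.

An integral flow of value $K$ gives a choice of coefficients that routes all file symbols to the final contents. Some $K\times K$ minor of the transfer matrix is therefore a nonzero polynomial in the coefficients, of degree at most $K(2J+1)$. By the Schwartz–Zippel lemma, it vanishes with probability at most $K(2J+1)/q\to0$. So, for this history, $\Pr(T+\delta>t)\to1$. Fatou's lemma, applied over histories and over $t$, gives (b). ∎

Write $w(u)=u(n-u)$.

**Lemma 2.** *In a uniform network with $A\equiv[n]$, every cut can be replaced by a cut without exits that has no more paid entries and no greater cost.*

*Proof.* Put $u_\ell=|U_\ell|$. While the current set is $U_\ell$, cost accrues at rate $b\,w(u_\ell)$. For $0\le m\le m^*=\lfloor n/2\rfloor$, we construct nested index intervals $[x_m,y_m]$ such that
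$$u_{x_m}=m,\qquad u_{y_m}=n-m,\qquad m\le u_\ell\le n-m\ \text{ on }[x_m,y_m].$$
Start with $[x_0,y_0]=[0,L]$. For $m<m^*$, let $y$ be the first index in $[x_m,y_m]$ with $u_y=n-m$, and let $x$ be the last index before $y$ with $u_x=m$. Since $u_\ell$ moves in unit steps, $[x_{m+1},y_{m+1}]=[x+1,y-1]$ has the required properties.

With $c=x_{m^*}$, define
$$U'_\ell=\bigcap_{\ell\le i\le c}U_i\quad(\ell\le c),\qquad U'_\ell=\bigcup_{c\le i\le\ell}U_i\quad(\ell\ge c).$$
These sets increase from $\emptyset$ to $[n]$, and each entry into $U'$ is an entry into $U$ at the same step.

If $x_m\le\ell<x_{m+1}$, then $U'_\ell\subseteq U_{x_{m+1}-1}$, which has $m$ elements. If $y_{m+1}<\ell\le y_m$, then $U'_\ell\supseteq U_{y_{m+1}+1}$, which has $n-m$ elements. In both cases $w(|U'_\ell|)\le w(m)\le w(u_\ell)$. On the innermost interval, $w(u_\ell)$ is already the largest value of $w$ on the integers. Hence the cost does not increase. ∎

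We now prove the theorem. With $A\equiv[n]$, a cut without exits is specified by its entry times $\tau_i$. Nodes $i$ and $j$ are on opposite sides for time $|\tau_i-\tau_j|$, so the cost is the bracket in (1). Any other schedule gives a cost that is no larger. If $\Phi(t)<M\le k\alpha$, the minimizing cut has at most $k-1$ paid entries, and Lemma 1(a) gives $T\le t$. Hence $T\le T^*$.

Conversely, take $A\equiv[n]$. By Lemma 2, $\Gamma(t)\ge\Phi(t)\ge M$ for $t<T^*$. Moving all paid entries to a median of the free entry times does not increase the bracket in (1). So a finite $\Gamma(t)$ equals $P\alpha$ plus $b$ times an integer combination of failure times, where $P\alpha<M$. There are countably many such expressions, and each equals $M$ with probability zero. Lemma 1(b) now gives $\mathrm{MTTDL}^*\ge\int_0^\infty\Pr(T^*>t)\,dt=\mathbb E T^*$. ∎

## Appendix B: Proof of Theorems 2 and 3

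For a sequence $f=(f_0,\dots,f_r)$ of distinct nodes, let $\gamma_j(f)=bc_j$ in Theorem 2, and let $\gamma_j(f)=\sum_{l<j\le i}b_{f_if_l}$ in Theorem 3. In all cases $\gamma_j(f)\ge b_{\min}$.

Call a busy period *bad* if its first $r+1$ failures occur at distinct nodes $f_0,\dots,f_r$, at times $t_0<\dots<t_r$ whose gaps $x_j=t_j-t_{j-1}$ satisfy
$$\sum_{j=1}^r\gamma_j(f)\,x_j<\theta .\tag{3}$$
Equality in (3) has probability zero and will be ignored. Condition (3) forces $x_j<W$. The volume of the simplex (3) therefore gives the probability of a bad period:
$$\pi=\frac1n\sum_f\int_{(3)}\lambda^re^{-n\lambda\sum_jx_j}\,dx\ \sim\ \frac{(\lambda\theta)^r}{n\,r!}\sum_f\prod_{j=1}^r\frac1{\gamma_j(f)}.$$
There are $n!/(k-1)!$ sequences $f$, so both theorems assert that $\mathrm{MTTDL}^*\sim1/(n\lambda\pi)$.

**Upper bound.** In a bad period, let each $f_i$ enter the cut at $t_i$. Let the other $k-1$ nodes make paid entries, at $t_0$ in the direct classes and at $t_{\lfloor r/2\rfloor}$ in the general class.

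In the direct classes, the only links charged during gap $j$ lead from $f_j,\dots,f_r$ to receiving nodes among $f_0,\dots,f_{j-1}$. In the general class, one side of the cut has $m_j$ nodes during gap $j$. In each case cost accrues at rate at most $\gamma_j(f)$. By (3) the total cost is less than $(k-1)\alpha+\theta=M$, and the file is lost by Lemma 1(a).

The cycles formed by an idle period and the following busy period are independent and identically distributed, with mean length $e^{n\lambda W}/(n\lambda)$. Wald's identity gives
$$\mathrm{MTTDL}^*\le\frac{e^{n\lambda W}}{n\lambda\pi}.$$

**Lower bound.** Put $W_0=2M/b_{\min}$. Use the following schedule, restarted at every failure and empty once it has run out.

- In the general class, all nodes receive for time $W_0$.
- In the parallel class, the nodes that have failed in the current busy period receive for time $W_0$.
- In the serial class, those nodes take turns of length $W_0$, in the order of their first failures in the period.

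Call a busy period *dangerous* if it is bad or contains more than $r+1$ failures. We claim that $\Gamma(t)>M$ if no dangerous period has begun by time $t$.

It suffices to consider cuts with at most $k-1$ paid entries and cost less than $2M$. Stop such a cut at the first time $t'$ at which it reaches $[n]$. A node that enters free during a busy period ending before $t'$ must exit before that period ends. Otherwise it would receive for time $W_0$ while inside $U\ne[n]$, at a cost of at least $b_{\min}W_0=2M$.

At least $r+1$ nodes have a free last entry. By the preceding observation, all these entries lie in the busy period containing $t'$. That period is not dangerous, so it has exactly $r+1$ failures, at distinct nodes $f_0,\dots,f_r$ and times $t_0<\dots<t_r$. The other $k-1$ nodes use up all the paid entries. Consequently $f_i$ is outside $U$ during $[t_0,t_i)$ and inside $U$ from $t_i$ on.

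During gap $j$, the nodes $f_0,\dots,f_{j-1}$ are thus inside $U$ and the nodes $f_j,\dots,f_r$ are outside. For the first $\min(x_j,W_0)$ time units of the gap, cost accrues at rate at least $\gamma_j(f)$. In the general class this holds because both sides have at least $m_j$ nodes. Since the cost is below $2M$, every $x_j$ is less than $W_0$. The cost is therefore at least
$$(k-1)\alpha+\sum_j\gamma_j(f)x_j>M .$$
Only finitely many busy periods begin by time $t$, so the claim follows.

A period is dangerous with probability at most $\pi+(n\lambda W)^{r+1}\sim\pi$. The idle periods have mean $1/(n\lambda)$ and are independent of the busy periods. The first dangerous period therefore begins at mean time at least $(1-o(1))/(n\lambda\pi)$. Lemma 1(b) completes the proof. ∎

## Appendix C: Proof of Theorem 4

Only the lower bound needs proof. Here $K=kN$. Call linear contents *MDS* if every $k$ nodes determine the file. The protocol follows each mixing phase by a restoring phase, which a new failure may interrupt. For fixed $\lambda$ we take the limit used in Lemma 1(b), with $q$ growing as fast as needed.

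**Mixing.** A mixing phase is a maximal interval on which the schedule of Appendix B is nonempty, extended to whole slots. For almost every history, the phases in a bounded time interval occupy disjoint slots once $\delta$ is small. In the first slot of a phase, which contains a failure, no updates are made. Afterwards, messages and the updates of receiving nodes are random linear combinations, and the other nodes keep their contents.

Suppose that no dangerous period has begun and that the contents are MDS at the start of the phase. We show that they are MDS at its end with probability tending to one.

Use the flow graph of the phase, with the sink attached to a given set of $k$ nodes. As in Lemma 1(b), a graph cut with $P<k$ gives a sequence of sets with at most $k-1$ paid entries, now ending in a set that contains these $k$ nodes. If the sequence ever reaches $[n]$, its cost is at least $\Gamma(t)>M$ by Appendix B, where $t$ is the end of the busy period. Otherwise, one of the $k$ nodes has a free last entry and later receives for time $W_0$ inside $U\neq[n]$, at a cost of at least $2M$. The first slot is irregular, so the loss of its messages does not affect the estimate in Lemma 1(b). Hence there is eventually an integral flow of value $kN$.

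This flow takes $n_i\le N$ symbols from the starting content of node $i$, where $\sum_in_i=kN$. Rado's theorem [16] states that a finite family of sets of vectors has linearly independent representatives if every $m$ of the sets together span a space of dimension at least $m$. Apply it to the symbols of node $i$, repeated $n_i$ times. Its condition holds, because any set $X$ of nodes has rank $\min(|X|,k)N\ge\sum_{i\in X}n_i$.

So $kN$ independent symbols can be routed to the given $k$ nodes. The Schwartz–Zippel bound does not depend on the starting contents, and a union bound over the $k$-sets proves the assertion.

**Restoring.** Let $Q$ and $Q^*$ be the $nN\times K$ coefficient matrices of the current contents and of the Reed–Solomon contents. Both are MDS. They agree outside the set $X$ of nodes that have failed or received data in this busy period.

Let $Q'$ agree with them outside $X$ and have indeterminate entries in the rows of $X$. Order these rows node by node. Change them one at a time from $Q$ to $Q'$, and then one at a time from $Q'$ to $Q^*$. For each intermediate matrix and each set of $k$ nodes, the corresponding determinant is a nonzero polynomial, because it is nonzero at $Q'=Q$ or at $Q'=Q^*$. The number and degrees of these polynomials do not depend on $q$. For large $q$, some value of $Q'$ therefore makes every intermediate matrix MDS.

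Each new symbol is a linear combination of the contents of $k$ other nodes, so it can be formed from one symbol sent by each of them. Thus one node can change $\lfloor Nb_{\min}\delta/\alpha\rfloor$ rows per slot, and the phase takes time at most $2n\alpha/b_{\min}+o(1)$. Only one node receives at a time, and in the direct classes it has failed in the current busy period. The contents are MDS at every slot boundary, so an interrupting failure starts a new mixing phase from MDS contents.

Both phases finish within time $nW_0+2n\alpha/b_{\min}+o(1)<W$ of the last failure. Hence, for almost every history and with probability tending to one, all busy periods before the first dangerous one end with the initial contents restored. Fatou's lemma gives the same lower bound as in Appendix B. ∎

## Appendix D: Proof of Theorem 5

Choose units with $\alpha=\lambda=1$, so that $b=\rho/n$ and $M=Rn$. By Theorem 1 it suffices to estimate $\mathbb E T^*$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one. For an integer $0\le P<n$, put
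$$a_v=\frac bv\,w\Big(\frac{v-P}2\Big)=\rho\,\varphi_{P/n}(v/n),\qquad S_P=\sum_{v=P+1}^na_v\xi_v .$$
The function $\varphi_p$ is the product of the bounded monotone functions $(z-p)/z$ and $(2+p-z)/4$. Its total variation is therefore bounded uniformly in $p$. Comparing sums with integrals gives, uniformly in $P$,
$$-\ln\mathbb E\,e^{-sS_P}=\sum_{v>P}\ln(1+sa_v)=n\Lambda_{P/n}(s)+O(s).\tag{4}$$
We also use the standard representation of the order statistics of $n$ independent exponentials of mean one: $Z_\nu=\sum_{v=n-\nu+1}^n\xi_v/v$. Set $Z_\nu=0$ for $\nu\le0$.

**The threshold.** For $p\in[0,R]$, the function $\Lambda_p(s)$ is jointly continuous and is strictly concave in $s$, with $\Lambda_p(0)=0$ and $\Lambda_p'(0)=\rho G(p)$. The supremum defining $E$ is lower semicontinuous in $p$. It is finite for $p<R$ and infinite at $p=R$, so its minimum is attained at some $p<R$. It is positive exactly when $p+\rho G(p)>R$, an inequality that is automatic for $p>R$. Hence $E>0$ if and only if $R<C(\rho)$.

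**Upper bound.** Fix $p<R$ and put $P=\lfloor pn\rfloor$. Consider the failure processes on the whole real line. Let $D_i$ be the distance from the origin to the nearest failure of node $i$. The $D_i$ are independent exponentials of rate 2. Set $\tau_i=0$ for the $P$ nodes with the largest $D_i$, and assign every other node its nearest failure.

The set of $x>0$ for which exactly $v$ of the $D_i$ exceed $x$ is an interval of length $\xi_v/(2v)$. For such $x$, with $v>P$, exactly $v-P$ of the $\tau_i$ lie outside $[-x,x]$. If $u$ of them lie to the left, the cost rates at times $-x$ and $x$ add up to
$$b\,[w(u)+w(v-P-u)]\le2b\,w\Big(\frac{v-P}2\Big),$$
by concavity of $w$. The bracket in (1) is therefore at most $P+S_P$.

Let $s^*$ maximize $\Lambda_p(s)-s(R-p)$, and take $s>s^*$, so that $\Lambda_p'(s)<R-p$. Tilt the law of the $\xi_v$ by $e^{-sS_P}$. Under the tilted law, $S_P$ has mean $\sum_va_v/(1+sa_v)=n\Lambda_p'(s)+o(n)$ and variance $O(n)$. Chebyshev's inequality and (4) give
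$$\Pr(P+S_P<Rn)\ge\exp\big(-n[\Lambda_p(s)-s\Lambda_p'(s)]-o(n)\big).\tag{5}$$
As $s\downarrow s^*$, the bracket tends to $\Lambda_p(s^*)-s^*(R-p)$, since either $s^*=0$ or $\Lambda'_p(s^*)=R-p$.

Divide time into blocks of length $2n^2$. Call a block fatal if some $\tau$ with all coordinates in that block has cost less than $M$. Blocks are fatal independently. Centering the construction above in a block shows that it is fatal with probability at least the right side of (5) minus $ne^{-2n^2}$. Optimizing over $s$ and $p$ gives $\limsup n^{-1}\ln\mathbb E T^*\le E$.

If $R>C(\rho)$, choose $p>0$ with $p+\rho G(p)<R$. In probability, $(P+S_P)/n\to p+\rho G(p)$ and $\max_i|\tau_i|\to\frac12\ln(1/p)$. A block of length $1+\ln(1/p)$ is then fatal with probability tending to one, so $\mathbb E T^*$ is bounded.

**Lower bound.** Since $T^*$ is at least the time of the first failure, $\mathbb E T^*\ge1/n$. This settles the case $E=0$, so assume $E>0$.

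Suppose that $\Phi(t)<Rn$, and take a minimizing $\tau$, with $P<Rn$ paid entries. Sort its coordinates and put $I_m=[\tau_{(m)},\tau_{(n+1-m)}]$ for $1\le m\le n/2$. These intervals are nested, and $I_m$ contains failures of at least $\nu_m=n-2m+2-P$ distinct nodes. Moreover,
$$\sum_{i<j}|\tau_i-\tau_j|=\sum_{m\le n/2}\big(w(m)-w(m-1)\big)|I_m| .$$

Let $h=\lfloor\sqrt n\rfloor$. From now on keep only the indices $m$ that are multiples of $h$, and put $g_m=b(w(m)-w(m-h))$. Round the endpoints of the intervals outward to multiples of $1/n$. The lengths decrease with $m$, and $\sum_mg_m\le\rho n/4$, so the rounded intervals satisfy
$$\sum_mg_m|I_m|\le Rn-P+\rho/2 .\tag{6}$$
In particular $|I_h|=O(\sqrt n)$. There are $O(\sqrt n)$ endpoints, all in $I_h$. Hence the number of choices of $P$ and of a nested family of rounded intervals satisfying (6) is at most $(t+1)e^{O(\sqrt n\log n)}$.

Fix one such choice. Because the intervals are nested, the numbers of distinct nodes failing in them have the same joint law as the numbers of $n$ independent exponentials of mean one that are at most $|I_m|$. By (6), the probability that every $I_m$ contains failures of at least $\nu_m$ nodes is at most
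$$\Pr\Big(\sum_mg_mZ_{\nu_m}\le Rn-P+\rho/2\Big).\tag{7}$$

For $v>P$, the coefficient of $\xi_v$ in this sum is $b\,w(m')/v$, where $m'$ is the largest multiple of $h$ not exceeding $\min(n,v-P+1)/2$. We have $m'\ge(v-P)/2-h$, and $w$ increases on $[0,n/2]$ with slope at most $n$. The coefficient is thus nonnegative and at least $a_v-\rho h/v$. The map $a\mapsto\ln(1+sa)$ is increasing and $s$-Lipschitz for $a\ge0$. Hence Chernoff's bound and (4) show that (7) is at most
$$\exp\big(-n[\Lambda_p(s)-s(R-p)]+O(s\sqrt n\log n)\big),\qquad p=P/n .$$

For $\bar s>0$, define
$$E_{\bar s}=\min_{0\le p\le R}\ \max_{0\le s\le\bar s}\,[\Lambda_p(s)-s(R-p)] .$$
The union bound gives $\Pr(T^*<t)\le(t+1)\exp(-nE_{\bar s}+o(n))$, with an error term independent of $t$. Hence $\liminf n^{-1}\ln\mathbb E T^*\ge E_{\bar s}$ whenever $E_{\bar s}>0$.

Finally, let $c<E$. The sets of $p$ for which the inner maximum exceeds $c$ are open in $[0,R]$, increase with $\bar s$, and cover $[0,R]$. By compactness, $E_{\bar s}>c$ for some $\bar s$. Therefore $\liminf n^{-1}\ln\mathbb E T^*\ge E$. ∎
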